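# Minimax Regret of Budget-Constrained Bandits with Scale-Mixture Delays and a Distant Deadline

Claude

*Autonomous unpublished manuscript*

***Abstract*—A player pulls one of $K$ arms in every round until a budget $B$ is spent, and keeps the delayed rewards that arrive by a later deadline $T$. It must therefore forecast returns at lags it has never seen. We determine the price of this forecast when each delay is an arbitrary random time scale multiplied by independent noise $W$. We assume mean costs of at least $\sigma$, $T\ge 5B/\sigma$, $2\le K\le B^{0.9}$, and a regularity condition on $W$ met by the gamma, Weibull, log-logistic, Lomax and log-normal laws. The answer is governed by a number $\rho$, given by a logarithmic integral of the Mellin transform of $W$. Regret $o(B)$ is attainable if and only if $T=o(B\rho)$, whether or not returns carry timestamps. With timestamps, the minimax regret is $\Theta(\min\{B,T/\rho\})$. The same holds without timestamps if the transform decays at an exponential rate, as for all the listed laws except the log-normal. In both cases the rate is attained knowing only the shape of $\log W$ and an upper bound on its dispersion.**

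***Index Terms*—Budget constraint, deadline, delayed feedback, extrapolation, minimax regret, multi-armed bandit.**

## I. Introduction

An advertising campaign may exhaust its budget in a week and be judged by the sales of the following quarter. The player must then choose among arms by a quantity that it cannot measure before its last decision.

Sawwan and Wu [1] formalized this situation as the Budget-Constrained and Deadline-Driven Multi-Armed Bandit with Delay (BD-MAB). Pulls have random costs, and only rewards that arrive by the deadline count. A return identifies its arm but has no *timestamp* identifying its pull. Their algorithm estimates the share of rewards that will arrive in time, assuming bounds on the probabilities of instant and dead returns. They ask how the constraints on delays can be loosened.

The underlying question is how far beyond the budget a deadline can be before learning becomes impossible. We answer it for delays of the form $\Lambda W$. The time scale $\Lambda$ has an arbitrary unknown law. It may depend on the arm, reward and cost, and it may be zero or infinite. The *jitter* $W$ is independent noise. For example, exponential $W$ means that each customer responds at a constant personal rate. No tail, moment or quantile of the delay is bounded.

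Each jitter has a *reach* $\rho$, defined in (1). Under the parameter and regularity assumptions of Section III, our contributions are as follows:

- We prove that every algorithm has worst-case regret $\Omega(\min\{B,T/\rho\})$, even with timestamps.
- We match this bound up to a constant with timestamps. We also match it without timestamps when the Mellin transform of $W$ decays at an exponential rate. The benchmark is the best policy that knows all distributions, and the algorithm adapts to an unknown, bounded dispersion of $\log W$.
- We show that $T=o(B\rho)$ is the exact condition for regret $o(B)$ in both feedback models.

For exponential jitter the minimax regret is $\Theta(\min\{B,T/\log B\})$. For log-normal jitter with log-variance $s^2$, the critical deadline has order $B\exp\big(\frac{2s}{\pi}\sqrt{\log(B/K)}\big)$.

## II. Related Work

Ding *et al.* [2] study random costs without delays. We use the linear relaxation familiar from bandits with knapsacks [3] and the re-solving idea from revenue management [4].

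Chapelle [5] models conversion delays as exponential. Vernade *et al.* [6] assume a known delay law shared by all arms. Manegueu *et al.* [7] allow unknown arm-dependent laws under a polynomial tail bound. Lancewicki *et al.* [8] allow arbitrary laws and pay an additive delay quantile. Han [9] studies reward-dependent delays without timestamps. The objectives in [7–9] include rewards that arrive after the game. Moreover, tail and quantile bounds give no uniform $o(B)$ guarantee on our classes, where the median delay may exceed $B$.

The closest analytic work concerns extrapolation. The number of unseen species can be predicted up to a logarithmic multiple of the sample size [10, 11]. Brown and Grabovsky [12] find the exact error exponent for extrapolating mixtures of exponentials, and their exponent already points to a logarithmic reach in that case. Stable continuation is studied for strips in [13] and for entire functions in [14]. Logarithmic integrals and outer functions come from the theory of quasi-analyticity and prediction [15–17]. Our lower bound adapts Wiener's filter. Goldenshluger and Koops [18] recover a delay law from unmatched counts by deconvolution, with a nonadaptive Poisson input.

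These works do not bound regret. To do so up to constants, we must locate the extrapolation horizon within a constant factor, and attain it from unmatched returns generated by the player's own adaptive pulls.

## III. Background and Problem Formulation

### A. Environment and Constraints

Pulling arm $a_t=i$ in round $t$ draws a reward, cost and time scale
$$(r_t,c_t,\Lambda_t)\in[0,1]\times(0,1]\times[0,\infty]$$
from an unknown joint law belonging to arm $i$, independently of the past. The mean cost satisfies $\mu^c_i\ge\sigma>0$. The delay is $d_t=\lceil\Lambda_tW_t\rceil$, where $W_t$ is an independent copy of a random variable $W\in(0,\infty)$.

Put $\varphi(\xi)=\mathbb E W^{-i\xi}$ and $\Psi=-\log|\varphi|$. We use three conditions.

- **(R1)** $\varphi$ has no zeros, and $\log\varphi$ has a bounded second derivative.
- **(R2)** $\Psi$ is nondecreasing on $[0,\infty)$, and $\Psi(\xi)/\log\xi\to\infty$.
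- **(R3)** $\Psi(\xi)\asymp\xi$ as $\xi\to\infty$.

We call $W$ *regular* if (R1) and (R2) hold. Section VI checks the standard examples.

Throughout, $B$ is a sufficiently large integer, $2\le K\le B^{0.9}$, and $T\ge5B/\sigma$. Implied constants depend only on $\sigma$, the jitter laws, and the exponents $p,\eta$ where these occur.

### B. Phases of the Problem

The phases are those of [1].

- *Phase 1:* The player pulls in every round and sees each cost at once. This lasts until the round $\tau$ in which the total cost reaches $B$, or until $T$. A pull that overspends earns nothing.
- *Phase 2:* Returns keep arriving until round $T$.
- *Phase 3:* Later returns are lost.

At the end of round $t$, the player sees $(a_s,r_s)$ for every $s$ with $s+d_s=t$. With timestamps, it also sees $s$. Our algorithms never use returns of value zero.

### C. Expected Regret and Metrics

Let OPT be the largest expected reward of a policy that knows all distributions. The regret of an algorithm is OPT minus its expected reward. The *return curve* of arm $i$ is
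$$g_i(u)=\mathbb E[r\,\mathbb I\{\Lambda W\le u\}],$$
so a pull in round $t$ has value $v_{t,i}=g_i(T-t)$.

Define
$$A(\ell)=\frac1\pi\int_{\mathbb R}\frac{\min\{\Psi(\xi),\ell\}}{1+\xi^2}\,d\xi,\qquad L=\tfrac12\log\frac BK,\qquad \rho=e^{A(L)},\tag{1}$$
and let $\theta=\min\{1,T/(B\rho)\}$. The target rate is $B\theta$.

A nonnegative function with bounded second derivative has a Lipschitz square root. Hence, under (R1), $\sqrt\Psi$ is $C_W$-Lipschitz for some $C_W\ge1$, and $\Psi(\xi)\le C_W^2\xi^2$. Since $A$ is also nondecreasing and concave with $A(0)=0$,
$$A(\ell)\le2C_W\sqrt\ell,\qquad A\big(L+O(\sqrt L)\big)=A(L)+O(1).\tag{2}$$
In particular, $L\asymp\log B$, $\rho=B^{o(1)}$ and $\theta\ge1/\rho$.

## IV. The Solution of the Problem

Our algorithm, BD-Forecast, is given a regular law $W_0$ such that $W$ has the law of $W_0^\alpha$ for an unknown $\alpha\in(0,1]$. Thus $\Psi(\xi)=\Psi_0(\alpha\xi)$, and the reach $\rho_0$ of $W_0$ is at least $\rho$.

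**Curves.** Call a nondecreasing $g:(0,\infty)\to[0,1]$ *$\Psi$-admissible* if
$$\Big|\int u^{-i\xi}\,dg(u)\Big|\le e^{-\Psi(\xi)}\quad\text{for all real }\xi.$$
Each $g_i$ is $\Psi$-admissible, because $W$ is independent of $(r,\Lambda)$. With $\mathcal E$ a standard exponential variable, put
$$\bar g(u)=\frac1u\int_0^ug(y)\,dy,\qquad g^\sharp(u)=\mathbb E\,g(u\mathcal E).$$
Note that $g_i^\sharp(u)=\mathbb E[re^{-\Lambda W/u}]$.

**Statistics.** The algorithm starts with $t_0=2Km$ round-robin pulls, where $m\ge B/(K\rho_0)$. Let $y_i(s)$ be the total reward received from arm $i$ in round $s$. At a planning time $t\ge t_0$, it uses one of the following statistics.

| Name | Statistic $S_i(u)$ | Target | Window $t'$ |
|---|---|---|---|
| Count (only at $t=t_0$) | $\frac Ku\sum_{s\le u}y_i(s)$ | $\bar g_i(u)$ | $t$ |
| Age | Mean of $r_s(1-d_s/u)^+$ over the first $m$ pulls of $i$ | $\bar g_i(u)$ | $t/2$ |
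| Discount | $\dfrac{\sum_{s\le t}e^{-s/u}y_i(s)}{\sum_{s\le t}e^{-s/u}\mathbb I\{a_s=i\}}$ | $g_i^\sharp(u)$ | $t/(3\log B)$ |

Only Age needs timestamps. Discount tolerates adaptive pulls because $e^{-(s+d)/u}=e^{-s/u}e^{-d/u}$. Its window is shorter by a factor of order $\log B$. We will show that, under (R3), the extra smoothness of $g^\sharp$ recovers this factor.

**Fitting.** A curve *passes the test* for arm $i$ if its target is within
$$\omega(u)=\rho_0\log^2B\,\sqrt{K/u}$$
of $S_i(u)$ at every integer $u\in[K,t']$. The fit $\hat g_i$ is a passing curve that is $\Psi_0(\alpha'\,\cdot)$-admissible for the largest possible $\alpha'\in(0,1]$. If there is none, set $\hat g_i=0$.

The largest $\alpha'$ exists by Helly's selection theorem, since the test and the Fourier bound are preserved under pointwise limits. If $g_i$ passes, then $\alpha'\ge\alpha$, so $\hat g_i$ is $\Psi$-admissible.

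**Planning.** Let $N=\lceil2B/\sigma\rceil\le T/2$. Let $\hat c_i$ be the mean cost of the first $m$ pulls of arm $i$, clipped to $[\sigma,1]$. Define
$$V_s(b)=\max\Big\{\sum_{t=s+1}^N\sum_iv_{t,i}x_{t,i}\ :\ x\ge0,\ \sum_ix_{t,i}\le1,\ \sum_{t,i}\hat c_ix_{t,i}\le b\Big\}.$$
Define $\hat V_s$ in the same way with $\hat g_i(T-t)$ in place of $v_{t,i}$. Both functions are concave and $(1/\sigma)$-Lipschitz in $b$.

A *plan* is an optimal solution for $\hat V_s(b)$ that spends all of $b$ and fills every round before the last one it uses. One exists for $s\le B/4$ and $b\le B$, since adding pulls or moving them earlier never lowers the value.

> **Algorithm 1: BD-Forecast**
>
> **Input:** $B,K,T,\sigma,W_0$, a statistic, and integers $m,J$.
>
> 1. Pull in round-robin order for $t_0=2Km$ rounds. If $t_0>B/4$, continue this way until the game ends.
> 2. After each round $t_j=2^jt_0$, $0\le j\le J$, fit all curves. Compute a plan $x$ for $\hat V_{t_j}(b_j)$, where $b_j$ is the remaining budget.
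> 3. In each round $t>t_0$, pull arm $i$ with probability $x_{t,i}$ from the latest plan. Give any unused probability to arm 1.

The *default parameters* are $m=\lceil B/(K\rho_0)\rceil$ and the largest $J$ with $t_J\le B/4$. They do not depend on $\alpha$.

## V. Regret Analysis

We first bound the optimal reward and reduce regret to forecast error (Lemmas 1–3). We then bound that error (Lemmas 4 and 5), which gives the upper bound. The lower bound comes last. In Lemmas 1–5, $W$ is regular and $t_J\le B/4$.

Write $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$ for Fourier transforms, and let $X$ be a standard Cauchy variable. We use three classical facts about the right half-plane [19].

- A bounded analytic $F$ that is continuous up to the boundary satisfies the *Poisson inequality* $\log|F(p+i\xi)|\le\mathbb E\log|F(i(\xi+pX))|$ for $p>0$.
- The Hardy space $H^2$ consists of the Laplace transforms of $L^2(0,\infty)$.
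- The Cauchy integral maps $L^2(\mathbb R)$ boundedly into $H^2$.

### A. From Forecasts to Regret

**Lemma 1.** *We have $\mathrm{OPT}\le(B+1)/\sigma$. If $T\le B^2$ and $N|\hat c_i-\mu_i^c|\le B^{0.96}$ for all $i$, then $\mathrm{OPT}\le V_0(B)+O(B^{0.96})$.*

*Proof.* For any policy, put $x_{t,i}=P(\tau\ge t,a_t=i)$. Its expected reward is at most $\sum v_{t,i}x_{t,i}$, and its expected cost is $\sum\mu_i^cx_{t,i}\le B+1$. This gives the first claim.

Azuma's inequality gives $P(\tau>N)\le e^{-\Omega(B)}$, so rounds after $N$ contribute $O(1)$ when $T\le B^2$. The rest of $x$ is feasible for $V_0(B+1+B^{0.96})$. ∎

From now on, $x_{t,i}$ denotes the conditional probability with which BD-Forecast pulls $i$ in round $t$.

**Lemma 2.** *With probability at least $1-1/B$, the following event $\mathcal G$ holds:*

1. *Every true curve passes every test.*
2. *$N|\hat c_i-\mu^c_i|\le B^{0.96}$ for all $i$.*
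3. *$\big|\sum_{s\le t}(c_s-\sum_ix_{s,i}\mu_i^c)\big|\le B^{0.96}$ for all $t\le\min\{\tau,N\}$.*

*Proof.* Items 2 and 3 follow from the Hoeffding–Azuma inequality and $m\ge B^{0.1-o(1)}$. Item 1 involves at most $B^2$ comparisons, so it suffices to show that each fails with probability $O(B^{-6})$.

For Count, monotonicity of $g_i$ bounds the bias by $K/u$. The statistic is $K/u$ times a sum of at most $2u/K$ independent variables in $[0,1]$. For Age, the mean is $\frac1u\sum_{y=0}^{u-1}g_i(y)$, so the bias is at most $1/u$, and there are $m\ge u/(K\rho_0)$ samples. Hoeffding's inequality handles both cases.

For Discount, put $w_s=e^{-s/u}\mathbb I\{a_s=i\}$ and $D=\sum_{s\le t}w_s$. The round-robin pulls alone give
$$D\gtrsim\min\{u,t_0\}/K\ge u/(K\rho_0).$$
The numerator differs from $\sum_{s\le t}w_sr_se^{-d_s/u}$ only through pending returns, which contribute at most $te^{-t/u}\le B^{-2}$. For arm $i$, the mean $\mu$ of $re^{-d/u}$ is within $1/u$ of $g_i^\sharp(u)$.

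In the filtration that reveals each pull's full outcome immediately, $M=\sum_s w_s(r_se^{-d_s/u}-\mu)$ is a martingale. By Hoeffding's lemma, $\exp(\pm\zeta M-\zeta^2\sum w_s^2/8)$ are supermartingales for fixed $\zeta>0$. Since $\sum w_s^2\le D$, with probability at least $1-2B^{-6}$,
$$|M|\le\zeta D/8+6\zeta^{-1}\log B.$$
Taking $\zeta=\sqrt{K/u}$ gives $|M|/D\lesssim\rho_0\log B\sqrt{K/u}=o(\omega(u))$. ∎

The next lemma charges an early forecast error only for the rounds in which that forecast is used.

**Lemma 3.** *Suppose that $T\le B^2$ and that, on $\mathcal G$, the fits at time $t_j$ satisfy $|\hat g_i-g_i|\le\delta_j\le1$ on $[T/2,T]$. Then*
$$\mathrm{Regret}\lesssim t_0+\sum_{j<J}t_j\sqrt{\delta_j}+B\delta_J+B^{0.97}.$$

*Proof.* *Step 1: the price of budget varies slowly.* Fix $s\le B/4$ and $0<b<b'\le3B/2$. Let $\lambda>\lambda'$ be supergradients of $V_s$ at $b$ and $b'$. They are optimal multipliers of the budget constraint.

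Put $R_t=\max_iv_{t,i}/\hat c_i$. Admissibility and Fourier inversion give $g_i'(u)\lesssim1/u$, so $R_t$ is nonincreasing with steps $O(1/B)$. We have $R_{s+1}\ge\lambda$, since an optimal solution at $b$ spends $b>0$. We have $R_N\le\lambda'$, since filling every round would cost more than $b'$.

Optimal solutions maximize the Lagrangian in each round separately. Hence the solution at $b'$ spends at least as much as the solution at $b$ in every round. It spends at least $\sigma$ more whenever $\lambda'<R_t<\lambda$. There are thus at most $(b'-b)/\sigma$ such rounds, and
$$\lambda-\lambda'\lesssim(b'-b+1)/B.\tag{3}$$

If the fitted values have error at most $\delta\le1$, then $|V_s-\hat V_s|\le N\delta$. Put $\Delta=\frac B4\sqrt{\delta+1/B}$. Concavity and (3) give, for almost every $b\in[3B/4,B]$,
$$\hat V_s'(b)\le\frac{\hat V_s(b)-\hat V_s(b-\Delta)}\Delta\le V_s'(b)+O\Big(\frac{\Delta+1}B\Big)+\frac{2N\delta}\Delta.$$
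The forward difference gives the reverse bound. Therefore
$$|\hat V_s'(b)-V_s'(b)|\lesssim\sqrt{\delta+1/B}.\tag{4}$$

*Step 2: one epoch.* Work on $\mathcal G$ and fix $j<J$. The plan fills all rounds in $(t_j,t_{j+1}]$. Let $P$ and $C$ be its true value and its $\hat c$-cost in those rounds. Let $P^*$ and $C^*$ be the same quantities for an optimal solution of $V_{t_j}(b_j)$. Write $V=V_{t_{j+1}}$, and let $\hat V$ be its version with the fits from time $t_j$. Optimality of the plan gives
$$P+\hat V(b_j-C)\ge P^*+\hat V(b_j-C^*)-2t_j\delta_j.$$
Both budget arguments lie in $[3B/4,B]$ and differ by at most $t_j$. Also $V_{t_j}(b_j)=P^*+V(b_j-C^*)$ and $b_{j+1}=b_j-C+O(B^{0.96})$. Integrating (4) yields
$$V_{t_j}(b_j)-P-V_{t_{j+1}}(b_{j+1})\lesssim t_j\sqrt{\delta_j}+B^{0.96}.$$

*Step 3: summation.* The last plan has true value at least $V_{t_J}(b_J)-2N\delta_J$. If the budget runs out before it ends, items 2 and 3 of $\mathcal G$ show that the unexecuted part has $\hat c$-cost, and hence value, $O(B^{0.96})$. Moreover, $V_0(B)\le V_{t_0}(b_0)+O(t_0)$.

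Summing over the $O(\log B)$ epochs and using Lemma 1 gives the claimed bound for $\mathrm{OPT}-\sum_{t\le\tau}\sum_ix_{t,i}v_{t,i}$ on $\mathcal G$. The expected reward is at least the expectation of this double sum minus one. The complement of $\mathcal G$ costs at most $\mathrm{OPT}/B=O(1)$. ∎

### B. Forecast Error

**Lemma 4.** *Let $p,\ell\ge1$ and $t>0$. Let $h$ be a difference of two $\Psi$-admissible curves with $|\bar h(u)|\le e^{-\ell}\sqrt{t/u}$ for $0<u\le t$. Then*
$$|h(u)|\lesssim\Big(\frac u{te^{A(\ell)}}\Big)^p\qquad\text{for all }u\ge t.$$

*Proof.* Since $|h|\le1$, we may assume that $\ell$ is large. Write $A=A(\ell)$ and $\psi=\min\{\Psi,\ell\}$, so that $A=\mathbb E\psi(X)$. Set
$$k(x)=h(te^{x-2}),\qquad q(x)=\bar h(te^{x-2}),\qquad\nu=k'.$$
Then $k=q+q'$, and $|q(x)|\lesssim e^{-\ell-x/2}$ for $x\le2$. Also $|\hat\nu|\le2e^{-\Psi}$, so by (R2) each derivative of $\nu$ is bounded by a constant.

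Fix $y\ge1$ and let $w(x)=\exp\big(-(x-y)^2/(8C_W^2\sqrt\ell)\big)$. Fix a smooth $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The function
$$F(z)=\int\chi(x)w(x)\nu(x)e^{-zx}dx$$
is entire and bounded on $\operatorname{Re}z\ge0$.

*Step 1: the imaginary axis.* Let $G$ be standard normal and $\zeta=G/(2C_W\ell^{1/4})$, so that $w(x)=\mathbb Ee^{i\zeta(x-y)}$. The Lipschitz property of $\sqrt\Psi$ gives
$$\Psi(\xi-\zeta)\ge(1-\ell^{-1/2})\Psi(\xi)-G^2/4.$$
Since $\mathbb Ee^{G^2/4}=\sqrt2$, we get $|\widehat{w\nu}(\xi)|\le3e^{-(1-\ell^{-1/2})\Psi(\xi)}$.

On $x\le1$, the function $w$ and its first two derivatives are $O\big(\exp(-(x-1)^2/(16C_W^2\sqrt\ell))\big)$. Substituting $\nu=q'+q''$ and integrating by parts gives
$$\Big|\int(1-\chi)w\nu e^{-i\xi x}dx\Big|\le(1+\xi^2)e^{-\ell+O(\sqrt\ell)}.$$
Together these bounds give
$$|F(i\xi)|\lesssim(1+\xi^2)e^{-\beta\psi(\xi)},\qquad\tfrac12\le\beta=1-O(\ell^{-1/2}).\tag{5}$$

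*Step 2: the Poisson average.* We claim that
$$\mathbb E\psi(\xi+pX)\ge pA+\psi(\xi)/4-O(1).\tag{6}$$
For $s\ge4p$,
$$P(|\xi+pX|>s)\ge pP(|X|>s)+\tfrac14\mathbb I\{s<|\xi|\}-(p/s)^3.$$
Indeed, if $s<|\xi|$, the left side is at least $1/2$, while $pP(|X|>s)\le2p/(\pi s)<1/4$. Otherwise, unimodality shows that the left side is at least $\frac2\pi\arctan(p/s)\ge2p/(\pi s)-(p/s)^3$.

Integrate this inequality against $d\psi(s)$. Since $\psi(s)\le C_W^2s^2$, both the range $s<4p$ and the cubic term contribute $O(1)$. This proves (6).

*Step 3: inversion.* Apply the Poisson inequality to $F(z)/(1+z)^2$. By (2), $(1-\beta)A=O(1)$, so (5) and (6) give
$$|F(p+i\xi)|\lesssim(1+\xi^2)e^{-pA-\psi(\xi)/8}.$$
By (R2), the integral of this bound over $\{\Psi\le\ell\}$ is $O(e^{-pA})$.

Six integrations by parts also give $|F(p+i\xi)|\lesssim(1+\xi^2)^{-3}$. On $\{\Psi>\ell\}$, the geometric mean of the two bounds is $O(e^{-\ell/16}/(1+\xi^2))$, and $e^{-\ell/16}\lesssim e^{-pA}$ by (2). Since $\chi(y)w(y)=1$, Fourier inversion yields
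$$|\nu(y)|\lesssim e^{p(y-A)}\qquad(y\ge1).$$

Finally, $\int_1^2k(x)e^xdx=e^2q(2)-eq(1)=O(e^{-\ell})$. So $|k|\lesssim e^{-\ell}\lesssim e^{-pA}$ at some point of $[1,2]$. Integrating $\nu$ from that point proves the lemma. ∎

**Lemma 5.** *Use Count or Age, or use Discount and assume (R3). For every $p\ge1$, on $\mathcal G$, the fits at each planning time $t$ satisfy*
$$\sup_{T/2\le u\le T}|\hat g_i(u)-g_i(u)|\lesssim\big(T/(t\rho)\big)^p.$$

*Proof.* Let $h=\hat g_i-g_i$. Its target, $\bar h$ or $h^\sharp$, is at most $2\omega(u)$ in absolute value at the tested integers. The target is bounded by $1$ and its derivative by $1/u$. It is therefore bounded by $3\omega(u)$ on all of $(0,t']$.

Define $\ell$ by $e^{-\ell}=6\omega(t')$. Since $B/\rho_0\le t\le B$, we have $\ell=L-O(\sqrt L)$, and (2) gives $e^{A(\ell)}\asymp\rho$. For Count and Age, Lemma 4 now finishes the proof. Discount needs two more steps.

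*Step 1: recovering the window.* The function $h^\sharp$ is a difference of curves admissible for
$$\Psi^\sharp(\xi)=\Psi(\xi)-\log|\Gamma(1+i\xi)|=\Psi(\xi)+\tfrac\pi2|\xi|+O(\log(2+|\xi|)).$$
This is the exponent of the regular jitter $W/\mathcal E$. Let $A^\sharp$ be its integral (1).

By (R3), there is a constant $c_*>0$ such that $\Psi^\sharp\le\ell$ on $|\xi|\le c_*\ell$. The remaining frequencies contribute at most $\ell P(|X|>c_*\ell)=O(1)$ to $A(\ell)$. Hence
$$A^\sharp(\ell)\ge A(\ell)+\log\ell-O(1),\tag{7}$$
and so $t'e^{A^\sharp(\ell)}\gtrsim t\rho$.

The running average of $h^\sharp$ is bounded by $6\omega(u)=e^{-\ell}\sqrt{t'/u}$ on $(0,t']$. Applying Lemma 4 to $h^\sharp$ gives, for every fixed $p'\ge1$ and all $u>0$,
$$|h^\sharp(u)|\lesssim\big(u/(t\rho)\big)^{p'}+e^{-\ell}\sqrt{t/u}.\tag{8}$$

*Step 2: removing the smoothing.* Put $k(x)=h(e^x)$ and $k^\sharp(x)=h^\sharp(e^x)$. For $n\ge1$, define kernels $R$ and $Q$ by
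$$\hat R(\xi)=\int_{-2n}^{2n}\frac{e^{-(\xi-s)^2/(2n)}}{\sqrt{2\pi n}}\,ds,\qquad\hat Q(\xi)=\frac{\hat R(\xi)}{\Gamma(1+i\xi)}.$$
Then $k*R=k^\sharp*Q$.

Both transforms are entire. On the strip $|\operatorname{Im}\xi|\le p'+1$, we have $|\hat R(\xi)|\lesssim\hat R(\operatorname{Re}\xi)$, and Stirling's formula gives $|1/\Gamma(1+i\xi)|\lesssim e^{2|\operatorname{Re}\xi|}$. Since $\int\hat R(\xi)e^{2|\xi|}d\xi\le8ne^{6n}$, shifting the contour gives $|Q(x)|\lesssim e^{7n-(p'+1)|x|}$.

Let $u\ge t$ and $\delta=(u/(t\rho))^{p'}$. By (8) and $e^{-\ell}\lesssim\rho^{-p'}$,
$$|k*R(\log u)|\lesssim e^{7n}\delta.$$

Next, $1-\hat R(0)\le2e^{-2n}$, while $|\hat R'|\le e^{-n/2}$ on $[-n,n]$ and $|\hat R'|\le1$ everywhere. Fourier inversion and (R3) give
$$\|k-k*R\|_\infty\le2e^{-2n}+\frac1\pi\int\frac{|\hat R(\xi)-\hat R(0)|}{|\xi|}e^{-\Psi(\xi)}d\xi\lesssim e^{-c'n},$$
where $c'\in(0,1)$ does not depend on $p'$.

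If $\delta\le1$, take $n=1+\frac1{14}\log(1/\delta)$ to get $|h(u)|\lesssim\delta^{c'/14}$. This bound is trivial if $\delta>1$. Choosing $p'=14p/c'$ proves the lemma. ∎

**Theorem 1 (upper bound).** *Let $W_0$ be regular and let $W$ have the law of $W_0^\alpha$, with $\alpha\in(0,1]$.*

*(a) With timestamps, BD-Forecast with Age and the default parameters has regret $O(\min\{B,T/\rho\})$, without knowing $\alpha$.*

*(b) Under (R3), the same holds without timestamps, using Discount.*

*(c) If $W=W_0$ is known, then for every $\eta\in(0,1)$, regret $O(B\theta^{1-\eta})$ is attainable without timestamps.*

*Proof.* For (a) and (b), Lemma 1 settles the case $\theta\ge1/16$. Otherwise $T=B\rho\theta\le B^2$, $t_0\le4B/\rho_0\le4B\theta\le B/4$, and $t_J>B/8$. Lemma 5 with $p=4$ allows $\delta_j\lesssim\min\{1,(B\theta/t_j)^4\}$. Since the $t_j$ double, Lemma 3 gives
$$\mathrm{Regret}\lesssim B\theta+\sum_jt_j\min\{1,(B\theta/t_j)^2\}+B\theta^4+B^{0.97}\lesssim B\theta.$$

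For (c), use Count with $J=0$ and $m=\lceil B\theta^{1-\eta}/K\rceil$. Then $2B\theta^{1-\eta}\le t_0\le4B\theta^{1-\eta}$, and by Lemma 1 we may assume $\theta^{1-\eta}<1/16$. Lemma 5 with $p=1/\eta$ gives $\delta_0\lesssim\theta$. Lemma 3 completes the proof. ∎

*Remark.* Suppose only that $\Psi(\xi)\gtrsim\xi$ at infinity, as for log-normal jitter. Replacing (7) by $A^\sharp\ge A$ proves (b) with an extra factor $\log B$.

### C. A Matching Lower Bound

We now build a change in the law of $\Lambda$ that is invisible at lags up to $t$, yet has a constant effect at lags of order $t\rho$.

**Lemma 6.** *Assume (R1). There is a constant $M$ such that, for every large $\ell$, some real function $f$ with $\int f=1$ and $\|f\|_1=O(1)$ has the following property. The functions $\nu(x)=\mathbb Ef(x-\log W)$ and $\Phi(x)=\int_{-\infty}^x\nu$ satisfy*
$$|\nu(x)|+|\Phi(x)|\lesssim e^{-\ell}\quad(x\le0),\qquad\Phi(x)\ge\tfrac12\quad(x\ge A(\ell)+M).$$

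*Proof.* Write $\psi=\min\{\Psi,\ell\}$, $A=A(\ell)$ and $\psi_1(s)=\psi(s)/(1+s^2)$. For $\operatorname{Re}z>0$, put
$$U(z)=\frac1\pi\int_{\mathbb R}\frac{z\psi(s)}{z^2+s^2}ds,\qquad U_1(z)=\frac1\pi\int_{\mathbb R}\frac{z\psi_1(s)}{z^2+s^2}ds.$$
Subtracting $Az$ under the first integral gives
$$U(z)=Az+(1-z^2)U_1(z).\tag{9}$$

By (R1), $\psi_1=O(1)$ and $|\psi_1'(s)|\lesssim1/(1+|s|)$, uniformly in $\ell$. Integration by parts gives
$$U_1'(z)=\frac1{\pi i}\int\frac{\psi_1'(s)}{z-is}ds,$$
so $\|U_1'\|_{H^2}=O(1)$. Also $U_1(1)=O(1)$. Thus $U_1$ extends continuously to the imaginary axis. There it is absolutely continuous, its derivative has $L^2$ norm $O(1)$, and $|U_1(i\xi)|\lesssim1+|\xi|$.

The real part of $U$ is the Poisson integral of $\psi$. Hence $\operatorname{Re}U\ge0$ and $\operatorname{Re}U(i\xi)=\psi(\xi)$. Since $U$ is real on the real axis, $U(0)=0$. Define $f$ by
$$\hat f(\xi)=\frac{e^{-U(i\xi)}}{(1+i\xi)^3}\,\overline{\varphi(\xi)}\,e^{2\psi(\xi)}.$$
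Then $f$ is real, $\hat f(0)=1$, and $|\hat f(\xi)|\le|1+i\xi|^{-3}$.

By (9) and (R1), the logarithmic derivative of $e^{iA\xi}\hat f(\xi)$ is $O\big((1+\xi^2)(1+|U_1'(i\xi)|)\big)$. So this function and its derivative have $L^2$ norm $O(1)$. By Plancherel's theorem,
$$\int(1+x^2)f(x+A)^2dx=O(1).$$
The Cauchy–Schwarz inequality gives $\|f\|_1=O(1)$. For $x\ge A+M$ it also gives
$$|1-\Phi(x)|\lesssim M^{-1/2}+P(\log W>M/2),$$
so $\Phi(x)\ge1/2$ when $M$ is a large constant.

It remains to treat $x\le0$. We have
$$\hat\nu(\xi)=\frac{e^{-U(i\xi)}}{(1+i\xi)^3}+\frac{e^{-U(i\xi)}}{(1+i\xi)^3}\big(e^{2\psi(\xi)-2\Psi(\xi)}-1\big).$$
The first term is the boundary value of an $H^2$ function, so its inverse transform vanishes on $x\le0$. The second is supported on $\{\Psi\ge\ell\}\subset\{|\xi|\ge1\}$ and has modulus at most $e^{-\ell}|1+i\xi|^{-3}$. Its inverse transform, and the primitive of that transform which vanishes at $-\infty$, are therefore $O(e^{-\ell})$. ∎

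**Theorem 2 (lower bound).** *Assume (R1) and let $\beta\in(0,1]$. For every algorithm, even with timestamps and knowledge of the law of $W$, there is an instance with unit rewards, unit costs and $P(d=0)=1-\beta$ on every arm for which*
$$\mathrm{Regret}\gtrsim\beta\min\{B,T/\rho\}.$$

*Proof.* Apply Lemma 6 with $\ell=L+\sqrt L$, and set
$$t=\big\lfloor\min\{B,\tfrac12Te^{-A(\ell)-M}\}\big\rfloor.$$
By (2), $t\asymp B\theta$. Choose $M'$ with $P(|\log W|\le M'-1)\ge1/2$, and put $\epsilon=\beta/(4\|f\|_1)\asymp\beta$. For $j\in\{0,1\}$, let the law $P_j$ of $\Lambda$ consist of four parts:

- mass $1-\beta$ at zero;
- mass $\beta/4$ with $\log\Lambda$ uniform on $[-M',\log t+M']$;
- a part in which $\log(\Lambda/t)$ has density $\epsilon(|f|+jf)$;
- the remaining mass, which is at least $\beta/4$, at infinity.

The two return curves differ by $\epsilon\Phi(\log(u/t))$. This is at least $\epsilon/2$ for $u\ge T/2$.

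We compare the laws of the censored delay $\min\{d,t+1\}$. Under both laws, $\log(\Lambda W)$ has density $\gtrsim\beta/\log B$ on $[-1,\log t]$. Put $l_1=1$ and $l_d=\log(d/(d-1))$ for $d\ge2$. Each value $d\in\{1,\dots,t\}$ has probability $\gtrsim\beta l_d/\log B$. By Lemma 6, its two probabilities differ by $O(\beta e^{-\ell}l_d)$.

The value $t+1$ has probability at least $\beta/4$, and its two probabilities differ by $O(\beta e^{-\ell})$. The value $0$ has the same probability under both laws. Bounding relative entropy by the $\chi^2$ divergence gives $O(e^{-2\ell}\log^2B)$ per pull.

Reveal the censored delay immediately after each pull. This supplies at least the information that timestamps provide during the first $t$ rounds. When all arms have law $P_0$, some arm $i$ is pulled at most $t/K\le t/2$ times in expectation during those rounds. Change that arm to $P_1$. By the chain rule, the relative entropy between the two histories is at most a constant times
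$$(t/K)e^{-2\ell}\log^2B\le e^{-2\sqrt L}\log^2B=o(1).$$

By Pinsker's inequality, the algorithm still makes at least $t/4$ pulls of other arms in expectation in the changed instance. Each loses at least $\epsilon/2$ against always pulling arm $i$, which is the best arm in all $B$ rounds. ∎

**Corollary 1.** *For regular $W$, in either feedback model, the minimax regret is $o(B)$ if and only if $T=o(B\rho)$. It is $\Theta(\min\{B,T/\rho\})$ with timestamps, and also without them under (R3).*

*Proof.* Combine Theorem 1 for $W_0=W$ with Theorem 2 for $\beta=1$. ∎

*Remark.* The constraints of [1] are $P(d=0)\ge\kappa$ and $P(d>T)\le\gamma$. If $\kappa<1$ and $\gamma>0$, our instances satisfy both with $\beta=\min\{\gamma,1-\kappa\}$. At $T=B^2$ they have constant gaps and force regret $\Omega(B)$. The proof is unchanged if a pull is valued at $g_i(T)$, as in [1]. The logarithmic bound in [1, Theorem 2] therefore needs an additional hypothesis.

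## VI. Examples

A gamma variable of shape $k$ has $\varphi(\xi)=\Gamma(k-i\xi)/\Gamma(k)$. The product formula for $\Gamma$ gives
$$|(\log\varphi)''|\le\sum_{n\ge0}(k+n)^{-2},\qquad\Psi(\xi)=\tfrac12\sum_{n\ge0}\log\Big(1+\frac{\xi^2}{(k+n)^2}\Big).$$
Stirling's formula gives $\Psi(\xi)=\frac\pi2|\xi|+O(\log(2+|\xi|))$, so (R1)–(R3) hold.

These conditions are preserved by independent products and nonzero real powers. They therefore cover the Weibull law $\mathcal E^{1/k}$, the log-logistic law $(\mathcal E/\mathcal E')^{1/k}$, and the Lomax law, which is $\mathcal E$ divided by an independent gamma variable. Whenever $\Psi(\xi)=\frac{\pi\lambda}2|\xi|+O(\log(2+|\xi|))$, equation (1) gives $A(L)=\lambda\log L+O(1)$.

For log-normal jitter, $\Psi(\xi)=s^2\xi^2/2$, and (R1) and (R2) hold. Splitting (1) at $|\xi|=\sqrt{2L}/s$ gives $A(L)=\frac{2s}\pi\sqrt{2L}+O(1)$.

**TABLE I: The minimax regret is $\Theta(\min\{B,T/\rho\})$**

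| Jitter $W$ | Order of $\rho$ | Feedback covered |
|---|---|---|
| Constant, or Pareto type I | $1$ | Both |
| Exponential or gamma | $\log B$ | Both |
| Weibull, shape $k$ | $(\log B)^{1/k}$ | Both |
| Log-logistic, shape $k$ | $(\log B)^{2/k}$ | Both |
| Lomax, any tail index | $(\log B)^2$ | Both |
| Log-normal, log-variance $s^2$ | $\exp\big(\frac{2s}\pi\sqrt{\log(B/K)}\big)$ | Timestamps; within a factor $\log B$ without |

In the first row, (R1) holds and $\Psi(\xi)=O(\log(2+|\xi|))$. Theorem 2 and the bound $\mathrm{OPT}\le(B+1)/\sigma$, which needs no regularity, give regret $\Theta(B)$.

Pareto and Lomax jitters can have the same polynomial tail. The first permits no uniform learning in our range of deadlines, while the second permits it whenever $T=o(B\log^2B)$. What separates them is the smoothness of the law of $\log W$.

## VII. Conclusion

For regular scale-mixture delays, one logarithmic integral determines how distant a deadline can be while regret remains sublinear in the budget. It also determines the minimax regret up to constants, with timestamps in general and without them under (R3). Neither of these rates is changed by an unknown, bounded dispersion of the jitter.

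We have not determined the regret up to constants without timestamps when (R3) fails, although the threshold is exact there. We also make no claim about the running time of the curve fit. Finally, the lower bound uses the rule of [1] that the player pulls in every round, and it does not apply to a player who may pause.
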